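# Riemannian Stochastic Approximation with Fixed Step-Size: Limit Laws under Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durmus, Jiménez, Moulines and Said proved a central limit theorem for the stationary distributions of unconstrained fixed step-size stochastic approximation on a Hadamard manifold. We extend it to the projected scheme, on any complete manifold and for any closed convex set with non-empty interior. The solution may lie on the boundary, the mean field need not vanish there, and no regularity of the boundary is assumed. Every limit point of the rescaled stationary distributions is identified as an invariant law of a diffusion with a maximal monotone drift term. This term is obtained from an anisotropic blow-up of the constraint by finitely many averaging steps. For non-degenerate noise, the limit exists if the mean field vanishes at the solution, or if the metric is analytic and the constraint is subanalytic. Examples show that the limit can fail to exist in general, and that the covariance of the noise does not determine it.

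## 1 INTRODUCTION

Let $\Theta$ be a complete connected Riemannian manifold of dimension $d$, and let $\mathsf S$ be a closed convex subset. We are concerned with the problem

$$\text{find }\theta\in\mathsf S\text{ such that }h(\theta)\text{ is an outer normal to }\mathsf S\text{ at }\theta,\tag{1}$$

where the vector field $h$ is observed with noise. At an interior point, (1) reads $h(\theta)=0$. For $h=-\operatorname{grad}f$, it is the first-order condition for minimizing $f$ over $\mathsf S$. The associated stochastic approximation (SA) scheme with step-size $\eta>0$ is

$$\theta_{n+1}=\operatorname{proj}_{\mathsf S}\big[\operatorname{Exp}_{\theta_n}\{\eta H_{\theta_n}(X_{n+1})\}\big],\qquad h(\theta)=\mathbb E[H_\theta(X_1)],\tag{2}$$

where $\operatorname{proj}_{\mathsf S}$ is a measurable nearest-point map.

Under global Lyapunov conditions, Durmus et al. (2021) show that (2) has a stationary distribution $\mu^\eta$, which concentrates at the solution $\theta^\star$ as $\eta\to0$. Their Theorem 7, which extends Pflug (1986), gives a Gaussian limit for $\mu^\eta$ rescaled by $\eta^{-1/2}$. It requires $\mathsf S=\Theta$ to be a Hadamard manifold, $h(\theta^\star)=0$, and noise with a positive density and more than two moments.

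The unconstrained Euclidean theory has since advanced considerably. Wang et al. (2026) prove a Wasserstein rate, and Zhang and Xie (2026) reach the optimal one with Markovian noise and also treat directionally differentiable contractions. Li and Wu (2026) handle several equilibria under second moments. Zhang, Mao and Mukherjee (2026) study flat minima, and propose multiscale averaging for the anisotropic case.

Results with constraints rely on a specific boundary structure. Buche and Kushner (2002) obtain reflected linear diffusions for sets such as boxes. Duchi and Ruan (2021) and Davis et al. (2023) prove normality of averaged iterates when there is a smooth active manifold. Law et al. (2022) prove exponential concentration at sharp minima. To our knowledge, the limit law for a general convex set was not known even in $\mathbb R^d$.

Our contributions are the following.

1. We identify all limit points of the rescaled stationary distributions, for every closed convex set with non-empty interior (Theorem 5). No smoothness, constraint qualification or strict complementarity is needed.
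2. For non-degenerate noise or a dissipative linearization, we prove convergence when $h(\theta^\star)=0$ and when the constraint is subanalytic in normal coordinates. We show that convergence fails for some convex sets (Proposition 7).
3. We recover the Gaussian theorem on any complete manifold, under local assumptions and two moments. The only global condition left is $\mu^\eta\Rightarrow\delta_{\theta^\star}$, which is necessary (Corollary 6).
4. We apply these results to barycenters, and obtain a central limit theorem that Durmus et al. left for future work (Theorem 8).

We treat independent data only, and we prove no rate of convergence.

The difficulty is that a convex set can confine the iterates to several scales between $\eta$ and $\sqrt\eta$. The small coordinates vanish in the limit, but each of them changes the drift of the larger ones. Our argument draws on three classical ideas. The scales are selected by John's ellipsoid, as in Caffarelli (1990). They are eliminated by stochastic averaging (Kurtz, 1992). Limits are identified by Minty's monotonicity method (see Brézis, 1973), which here replaces the regularity that averaging usually requires.

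**Notations.** The Riemannian distance is $\rho$. The Euclidean structure of $\mathrm T_{\theta^\star}\Theta\simeq\mathbb R^d$ is written $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The normal cone of a convex set $\mathsf C$ is $N_{\mathsf C}$. Set-valued operators are identified with their graphs. For a maximal monotone $\mathcal M$, a continuous path $\xi$ and a locally finite vector measure $J$, we write $J\in\mathcal M(\xi)\,dt$ if $\xi$ stays in the closure of the domain of $\mathcal M$ and

$$\langle\xi_t-a,\;J(dt)-b\,dt\rangle\ge0\qquad\text{for all }(a,b)\in\mathcal M.$$

Finally, $a\ll b$ means $a/b\to0$ as $\eta\to0$.

## 2 LIMIT LAWS FOR THE CONSTRAINED SCHEME

The statements of this section are proved in Appendix B.

### 2.1 Assumptions

**A1.** For some $r_0>0$ below the convexity radius at $\theta^\star\in\mathsf S$, the set $\mathsf S\cap\mathrm B(\theta^\star,r_0)$ is geodesically convex and has non-empty interior.

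This covers both settings of Durmus et al. (2021). We read points of this ball, and tangent vectors at them, in normal coordinates centered at $\theta^\star$. The set $\mathsf S\cap\mathrm B(\theta^\star,r_0)$ then becomes a set $\tilde{\mathsf S}\subset\mathbb R^d$, which is star-shaped about $0$.

**MD1.** The $X_n$ are i.i.d. and $\mathbb E|H_0(X_1)|^2<\infty$. As $u\to0$ in $\tilde{\mathsf S}$, the law of $H_u(X_1)$ converges to that of $H_0(X_1)$ in the 2-Wasserstein distance.

**H1.** On $\tilde{\mathsf S}$, we have $h(u)=h_\star+\mathbf Au+o(|u|)$ and $\langle h_\star,u\rangle\le0$.

The last inequality says that $\theta^\star$ solves (1). Put $e_\star=H_0(X_1)-h_\star$ and $\Sigma=\mathbb E[e_\star e_\star^\top]$. Let $Q_\eta$ be the kernel of (2), and let $\mu^\eta$ be any stationary distribution. Let $\bar\nu^\eta$ be its image under $\eta^{-1/2}\operatorname{Exp}_{\theta^\star}^{-1}$, where $\operatorname{Exp}_{\theta^\star}^{-1}$ selects a shortest preimage. Convergence of $\bar\nu^\eta$ requires

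$$\lim_{R\to\infty}\limsup_{\eta\to0}\ \mu^\eta\{\rho(\cdot,\theta^\star)>R\sqrt\eta\}=0.\tag{3}$$

This can be checked with a local stability condition.

**H2.** There are $\lambda>0$ and a symmetric positive definite matrix $\mathbf P$ such that $\langle\mathbf Pu,h(u)\rangle\le-\lambda|u|^2$ for small $u\in\tilde{\mathsf S}$. If $\theta^\star$ is a boundary point of $\mathsf S$, then $\mathbf P=\mathrm{Id}$.

At an interior point, H2 means that $\mathbf A$ is Hurwitz, i.e. its eigenvalues have negative real parts.

**Proposition 1.** *Assume A1, MD1, H1 and H2. Then (3) holds if and only if $\mu^\eta\Rightarrow\delta_{\theta^\star}$.*

### 2.2 Blow-Ups and Averaged Drifts

Consider an orthogonal decomposition $\mathbb R^d=E_0\oplus\dots\oplus E_p$ with $p\ge1$, where some summands may be $\{0\}$. Write $P_i$ for the projections and $x^i=P_ix$. Write $x^{\le i}$, $x^{>i}$ and so on for partial sums, and set $F_i=E_i\oplus\dots\oplus E_p$.

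**Definition 2.** A *blow-up* along a sequence $\eta\to0$ consists of such a decomposition, scales $\eta=s_0\ll s_1\ll\dots\ll s_p=\sqrt\eta$, and orthogonal matrices $U_\eta\to\mathrm{Id}$. With $D_\eta=U_\eta\sum_is_iP_i$, we require the following.

- The sets $\mathsf S_\eta=D_\eta^{-1}\tilde{\mathsf S}$ converge, in the Painlevé–Kuratowski sense, to a closed convex set $\mathsf C$ with non-empty interior.
- The vectors $g_\eta=\eta^{-1}D_\eta^\top h_\star$ converge to some $g$.
- For a constant $C$ independent of $\eta$,

$$|x|\le C\big(1+|x^p|-\langle g_\eta,x\rangle\big)\qquad\text{for all }x\in\mathsf S_\eta.\tag{4}$$

**Proposition 3.** *Assume A1 and H1.*

*(a) Every sequence $\eta\to0$ has a subsequence along which there is a blow-up.*

*(b) If $h_\star=0$, or if $\tilde{\mathsf S}$ is definable in an o-minimal structure on the real field, there is a blow-up along the whole family $\eta\to0$.*

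Definability holds when the metric is real-analytic and $\mathsf S$ is subanalytic (van den Dries and Miller, 1996). This includes all semialgebraic convex sets in $\mathbb R^d$, and all geodesically convex semialgebraic sets of positive definite matrices with the affine-invariant metric.

Fix a blow-up. Let $\mathsf O_i$ be the interior of the projection of $\mathsf C$ on $F_i$, and let $\Sigma_i=P_i\Sigma P_i$. Starting from $\mathcal M_0=N_{\mathsf C}-g$, we define operators $\mathcal M_i$ on $F_i$ by eliminating one scale at a time.

Suppose $\mathcal M_i$ is defined, with $i<p$, and let $y\in F_{i+1}$. A *level-$i$ solution at $y$* consists of $E_i$-valued processes $Z,W$ and a random $F_i$-valued measure $J$ such that

$$Z_t=Z_0+W_t-J^i(0,t],\qquad J\in\mathcal M_i(Z+y)\,dt.\tag{5}$$

For $i\ge1$, $Z$ is continuous and $W$ is a Brownian motion with covariance $\Sigma_i$. For $i=0$, time is discrete, $W$ is a random walk with steps distributed as $P_0e_\star$, and the inclusion means $J\{n\}\in\mathcal M_0(Z_n+y)$ for $n\ge1$. In that case $Z$ is a random walk projected on a slice of $\mathsf C$.

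A solution is *stationary* if the joint law of $Z$, $J$ and the increments of $W$ is shift-invariant. Set

$$\mathcal B_{i+1}=\big\{\big(y,\ \mathbb E\,J^{>i}(0,1]\big)\big\},\tag{6}$$

where $y$ ranges over $\mathsf O_{i+1}$, and $(Z,W,J)$ over the stationary level-$i$ solutions at $y$ with $\mathbb E|J|(0,1]<\infty$.

**Proposition 4.** *Assume A1, MD1 and H1. For each $i<p$, the operator $\mathcal B_{i+1}$ is monotone and its domain is $\mathsf O_{i+1}$. It has a unique maximal monotone extension with domain in $\overline{\mathsf O}_{i+1}$, which we call $\mathcal M_{i+1}$.*

### 2.3 Main Results

The limiting equation is posed in $E_p$ and is driven by a Brownian motion with covariance $\Sigma_p$:

$$Z_t=Z_0+\int_0^tP_p\mathbf AZ_s\,ds+W_t-J(0,t],\qquad J\in\mathcal M_p(Z)\,dt.\tag{7}$$

It defines a Markov process on $\overline{\mathsf O}_p$; see Appendix E.

**Theorem 5.** *Assume A1, MD1, H1 and (3).*

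*(a) Along any sequence with a blow-up, every limit point of $(\bar\nu^\eta)$ is an invariant distribution of (7). By Proposition 3(a), every limit point as $\eta\to0$ arises in this way.*

*(b) Suppose that $\Sigma$ is invertible or that $\mathbf A+\mathbf A^\top$ is negative definite. Then (7) has a unique invariant distribution, and $\bar\nu^\eta$ converges to it along the sequence. If moreover $h_\star=0$ or $\tilde{\mathsf S}$ is definable, the whole family $(\bar\nu^\eta)$ converges.*

In regular cases, (7) is explicit.

**Corollary 6.** *Assume A1, MD1 and H1.*

*(a) Suppose $\theta^\star$ is interior and $\mathbf A$ is Hurwitz. Let $\mathbf V$ solve $\mathbf A\mathbf V+\mathbf V\mathbf A^\top=-\Sigma$. Then $\bar\nu^\eta\Rightarrow\mathrm N(0,\mathbf V)$ if and only if $\mu^\eta\Rightarrow\delta_{\theta^\star}$.*

*(b) If $h_\star=0$, then (7) can be taken to be the Ornstein–Uhlenbeck equation with coefficients $(\mathbf A,\Sigma)$, normally reflected in the tangent cone of $\mathsf S$ at $\theta^\star$.*

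*(c) Suppose that near $\theta^\star$ the set $\mathsf S$ is given by active $C^2$ constraints $c_l\le0$, with linearly independent gradients $a_l$ at $\theta^\star$. Write $h_\star=\sum_l\lambda_la_l$. There is a blow-up along the whole family, with $p=1$, $E_1=\{a_l:\lambda_l>0\}^\perp$ and*

$$\mathcal M_1(y)=P_1\sum_l\lambda_l\operatorname{Hess}c_l(\theta^\star)\,y+N_{\mathsf K}(y),\qquad\mathsf K=\{y\in E_1:\langle a_l,y\rangle\le0\text{ for all }l\}.$$

Part (a) contains Theorem 7 of Durmus et al. (2021), where the Lyapunov equation is printed with the opposite sign. Their continuity assumptions on the noise and its covariance give MD1. Their expansion of $h$ gives H1, and their Theorem 3 gives $\mu^\eta\Rightarrow\delta_{\theta^\star}$.

## 3 THREE EXAMPLES

New behavior already appears when a mean is estimated under a constraint. Take $\Theta=\mathbb R^d$, $H_u(x)=x-u$, and $X_1=h_\star+e$. The coordinates $e_l$ are independent and centered, with variances $\sigma_l^2\in(0,\infty)$. In each case below, $\theta^\star=0$ and $\mathbf A=-\mathrm{Id}$.

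**Proposition 7.**

*(a) (An intermediate scale.) Let $\mathsf S=\{(z,b,t):z,t\ge0,\ b^2\le2zt\}$, which is isometric to the cone of positive semidefinite $2\times2$ matrices, and let $h_\star=(-1,0,0)$. The limit is carried by the half-axis $t>0$, with density proportional to*

$$t^{\sigma_2^2/(2\sigma_3^2)}\exp(-t^2/\sigma_3^2).$$

*(b) (The covariance does not determine the limit.) Let $\mathsf S=\{(z_1,z_2,y):z_1,z_2\ge0,\ z_1+z_2\ge y^2\}$ and $h_\star=(-1,-1,0)$, and suppose $|e_1|,|e_2|\le1$. The limit is carried by the $y$-axis. Near $0$, its log-density is*

$$\mathrm{const}-\sigma_3^{-2}\big(3-2\,\mathbb E\max(e_1,e_2)\big)y^2+O(y^4).$$

*(c) (No limit.) Let $\mathsf S=\{(z,y):z\ge\varphi(y)\}$ and $h_\star=(-1,0)$, where $\varphi$ is $C^1$, $\varphi(0)=\varphi'(0)=0$, and $\varphi''(y)=2+\sin\log\log(3+1/|y|)$ for $y\neq0$. For every $c\in[1,3]$, the law $\mathrm N(0,\sigma_2^2/(2+2c))$ on the $y$-axis is a limit point.*

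In (a), the noise in the vanishing coordinate $b$ sets the exponent of the limit. In (b), the uniform laws on $\{\pm1/2\}$ and on $[-\sqrt3/2,\sqrt3/2]$ have the same variance, but give $\mathbb E\max(e_1,e_2)=1/4$ and $\sqrt3/6$. Part (c) shows that subsequences cannot be avoided in Theorem 5. The proofs are in Appendix C.

## 4 APPLICATION TO THE RIEMANNIAN BARYCENTER PROBLEM

Local assumptions matter even without constraints. On hyperbolic space, parallel transport around a geodesic triangle of fixed size rotates its plane by a fixed angle. Hence a geodesically Lipschitz gradient field is bounded. The drift conditions of Durmus et al. (2021, Theorem 7) then force $h$, and in turn the Lyapunov function, to be bounded. This contradicts properness, so that theorem does not apply there.

Let $\Theta$ be a Hadamard manifold with curvature at least $-\kappa^2$. Let $\pi$ be a distribution with a finite second moment, and set $f_\pi=\frac12\int\rho^2(\cdot,x)\,\pi(dx)$.

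**Theorem 8.** *(a) Let $\mathsf S$ be closed and convex with non-empty interior, and let $\theta^\star$ minimize $f_\pi$ on $\mathsf S$. Take $X_n\sim\pi$ and $H_\theta(x)=\operatorname{Exp}_\theta^{-1}x$. For $\eta<1$, the stationary distribution exists and is unique. All assumptions of Theorem 5 hold, with $\mathbf A=-\operatorname{Hess}f_\pi(\theta^\star)\preceq-\mathrm{Id}$.*

*(b) Let $\mathsf S=\Theta$, $X_n\sim\pi\otimes\pi$ and*

$$H_\theta(x,x')=\tfrac12\{1+\rho^2(\theta,x')/2\}^{-1/2}\operatorname{Exp}_\theta^{-1}x.$$

*Stationary distributions exist for small $\eta$, and any choice of them satisfies $\bar\nu^\eta\Rightarrow\mathrm N(0,\mathbf V)$. Here $\mathbf A=-\alpha(\theta^\star)\operatorname{Hess}f_\pi(\theta^\star)$, with $\alpha(\theta)=\frac12\int\{1+\rho^2(\theta,x)/2\}^{-1/2}\pi(dx)$.*

The scheme in (b) is that of Durmus et al. (2021, Theorem 13). Its central limit theorem is the question raised at the end of their Appendix D.

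## References

- Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.
- Buche, R. and Kushner, H. J. (2002). Rate of convergence for constrained stochastic approximation algorithms. *SIAM J. Control Optim.* 40.
- Caffarelli, L. A. (1990). A localization property of viscosity solutions to the Monge–Ampère equation and their strict convexity. *Ann. of Math.* 131.
- Cépa, E. (1998). Problème de Skorohod multivoque. *Ann. Probab.* 26.
- Davis, D., Drusvyatskiy, D. and Jiang, L. (2023). Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632.
- van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Duchi, J. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49.
- Durmus, A., Jiménez, P., Moulines, É. and Said, S. (2021). On Riemannian stochastic approximation schemes with fixed step-size. arXiv:2102.07586.
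- Hairer, M., Mattingly, J. C. and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149.
- Kurtz, T. G. (1992). Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*. Springer.
- Law, K., Walton, N. and Yang, S. (2022). Exponential concentration in stochastic approximation. arXiv:2208.07243.
- Li, X. and Wu, W. B. (2026). Moment-accurate Gaussian mixtures for constant-step stochastic approximation. arXiv:2610.05595.
- Meyn, S. and Tweedie, R. (2009). *Markov Chains and Stochastic Stability*. Cambridge University Press.
- Pflug, G. (1986). Stochastic minimization with constant step-size: asymptotic laws. *SIAM J. Control Optim.* 24.
- Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.
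- Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y. and Maguluri, S. T. (2026). Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
- Zhang, J., Mao, C. and Mukherjee, D. (2026). Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.
- Zhang, Y. and Xie, Q. (2026). Steady-state convergence of stochastic approximation. arXiv:2609.14922.

## A Supplementary notation

Constants $c,C>0$ do not depend on $\eta$, and $O_P,o_P$ refer to $\eta\to0$. A sequence of processes is *C-tight* if it is tight and its limit points are continuous.

Write $u_n$ for the coordinates of $\theta_n$, $H_n=H_{\theta_{n-1}}(X_n)$ and $e_n=H_n-h(u_{n-1})$. Quantities defined through coordinates are set to $0$ outside the chart. By MD1, $\mathbb E|H_u|^2\le C$ near $0$, and

$$\lim_{M\to\infty}\limsup_{u\to0}\mathbb E\big[|H_u|^2\mathbf 1_{|H_u|>M}\big]=0.\tag{8}$$

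In normal coordinates, the metric is $\mathrm{Id}+O(|u|^2)$ and the Christoffel symbols are $O(|u|)$. So a geodesic $\gamma:[0,1]\to\{|u|\le r\}$, with $r$ small, satisfies

$$|\gamma(t)-\gamma(0)-t\dot\gamma(0)|\le Cr|\dot\gamma(0)|^2.\tag{9}$$

## B Proofs of Section 2

### B.1 Proof of Proposition 1

**Lemma 9.** *There is $r_1>0$ with the following property. Let $u\in\tilde{\mathsf S}$, and suppose $|u|\le r$ and $\eta|H|\le r$, with $r\le r_1$. Put $u'=\operatorname{proj}_{\mathsf S}\operatorname{Exp}_u(\eta H)$ and $k=H-(u'-u)/\eta$. Then, for all $v\in\tilde{\mathsf S}$ with $|v|\le r$,*

$$\langle k,v-u'\rangle\le Cr^3|H|,\qquad|u'|\le|u+\eta H|+C\eta^2|H|^2.$$

*Proof.* The point $u'$ is at least as close to $\operatorname{Exp}_u(\eta H)$ as $u$ is. Hence $\operatorname{Exp}_u(\eta H)=\operatorname{Exp}_{u'}(\eta k')$ with $|k'|\le C|H|$, and all these points lie within $Cr$ of $0$. Applying (9) to both geodesics gives

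$$|k-k'|\le Cr\eta|H|^2\le Cr^2|H|.$$

By A1 and the first variation formula, the Riemannian inner product of $k'$ and $\operatorname{Exp}_{u'}^{-1}v$ is non-positive. By (9), $\operatorname{Exp}_{u'}^{-1}v=v-u'+O(r^3)$. This proves the first claim.

For $v=0$, the Gauss lemma gives $\langle k',u'\rangle\ge0$ exactly. Thus $|u'|\le|u'+\eta k'|$, and the second claim follows. ∎

Let $V(u)=\langle\mathbf Pu,u\rangle$, where $\mathbf P=\mathrm{Id}$ or $\theta^\star$ is interior. For small $\delta>0$, let $\Phi=V\wedge\delta$, extended by $\delta$ outside the chart. If $\Phi(\theta_0)<\delta$, then

$$\Phi(\theta_1)\le V(u_0)+2\eta\langle\mathbf Pu_0,H_1\rangle+C\eta^2|H_1|^2.\tag{10}$$

When $\eta|H_1|$ is below a small constant, this follows from Lemma 9, or from (9) in the interior case. Otherwise the right side exceeds $\delta$, provided $C$ is large.

Under H2, it follows that

$$Q_\eta\Phi-\Phi\le(-2\lambda\eta|u|^2+C\eta^2)\mathbf 1_{\Phi<\delta}\quad\text{on }\mathsf S.$$

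Integrating against $\mu^\eta$ gives $\int_{\Phi<\delta}|u|^2d\mu^\eta\le C\eta$. So $\mu^\eta\Rightarrow\delta_{\theta^\star}$ implies (3). The converse is immediate. ∎

We record a consequence of (10) that does not use H2. Take $\mathbf P=\mathrm{Id}$. By H1, $\langle u,h(u)\rangle\le C|u|^2$ near $0$, so $(1+C\eta)^{-n}(\Phi(\theta_n)+\eta)$ is a non-negative supermartingale. Hence, for every $T$,

$$\rho(\theta_0,\theta^\star)=O_P(\sqrt\eta)\quad\Longrightarrow\quad\max_{n\le T/\eta}\rho(\theta_n,\theta^\star)=O_P(\sqrt\eta).\tag{11}$$

### B.2 Proof of Proposition 3

(a) Let

$$\mathsf G_\eta=\{u\in\tilde{\mathsf S}:|u|\le\sqrt\eta,\ -\langle h_\star,u\rangle\le\eta\},$$

and let $\mathcal E_\eta$ be the centered ellipsoid of least volume containing it. John's theorem states that $d^{-1/2}\mathcal E_\eta\subset\overline{\operatorname{conv}}(\mathsf G_\eta\cup-\mathsf G_\eta)$. Since $\mathsf G_\eta\supset c\eta\tilde{\mathsf S}$, the semi-axes lie between $c\eta$ and $C\sqrt\eta$.

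Pass to a subsequence along which an orthonormal basis of axes converges, and all ratios between the semi-axes, $\eta$ and $\sqrt\eta$ converge in $[0,\infty]$. Grouping comparable semi-axes defines $E_i$, $s_i$ and $U_\eta$. Then $D_\eta^{-1}\mathcal E_\eta$ lies between two fixed centered balls.

Since $|\langle g_\eta,x\rangle|\le1$ on $D_\eta^{-1}\mathsf G_\eta$, the vectors $g_\eta$ are bounded. Along a further subsequence, $g_\eta\to g$ and $\mathsf S_\eta\to\mathsf C$, a closed set containing $0$.

By (9), a geodesic between points of norm $O(\sqrt\eta)$ is within $O(\eta^{3/2})$ of the straight segment. As $\|D_\eta^{-1}\|\le1/\eta$, the set $\mathsf C$ is convex. By John's inclusion, $\mathsf C$ lies in no hyperplane through $0$. Its interior is therefore non-empty.

Finally, let $u=D_\eta x\in\tilde{\mathsf S}$ and $t=1+|u|/\sqrt\eta-\langle g_\eta,x\rangle$. Then $u/t\in\mathsf G_\eta$, so $|x|\le Ct$. Since $|u|/\sqrt\eta\le|x^p|+o(1)|x|$, this gives (4).

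(b) If $h_\star=0$, take $p=1$, $E_0=\{0\}$ and $U_\eta=\mathrm{Id}$. The sets $\eta^{-1/2}\tilde{\mathsf S}$ increase as $\eta\downarrow0$. They converge to the tangent cone, which is convex as above. Here $g=0$, and (4) is trivial.

In the definable case, $\mathcal E_\eta$ is a definable family. By definable choice, its axes can be selected definably. A definable real function of $\eta$ has a limit in $[-\infty,\infty]$ as $\eta\downarrow0$. This applies to the axes, the ratios, $g_\eta$, and $\operatorname{dist}(x,\mathsf S_\eta)$ for each $x$. So no extraction is needed in (a). ∎

### B.3 Estimates for the rescaled chain

Fix a blow-up. Rotating the coordinates by $U_\eta$ affects no limit, so we omit $U_\eta$ from the notation. Put

$$\epsilon_i=\eta/s_i,\qquad N_i=\lceil\epsilon_i^{-2}\rceil,\qquad\text{so that}\quad1=N_0\ll\dots\ll N_p=\lceil1/\eta\rceil.$$

The rescaled position and the rescaled push exerted by the constraint are

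$$x_n=D_\eta^{-1}u_n,\qquad j_n=\eta^{-1}D_\eta^\top k_n,\qquad\text{where }k_n=H_n-(u_n-u_{n-1})/\eta.$$

All chains below satisfy $\rho(\theta_0,\theta^\star)=O_P(\sqrt\eta)$ and run for $O(1/\eta)$ steps. By (11) and (8), $\max_{n\le N}|H_n|=o_P(\sqrt N)$ whenever $N\to\infty$ and $N=O(1/\eta)$. Thus $|u_n|\le R\sqrt\eta$ and $|H_n|\le\eta^{-1/2}$ throughout, outside an event whose asymptotic probability vanishes as $R\to\infty$. We argue off this event and let constants depend on $R$. Martingales are stopped when $|u_n|$ exceeds $R\sqrt\eta$.

By H1,

$$x^i_n-x^i_{n-1}=\epsilon_ie_n^i+\epsilon_i^2\big(g^i-j_n^i+\mathbf 1_{i=p}\,P_p\mathbf Au_{n-1}/\sqrt\eta+o(1)\big).\tag{12}$$

For $v\in\mathsf C$, let $v_\eta\in\mathsf S_\eta$ denote points converging to $v$. Constants may depend on $v$. Lemma 9 with $r=C\sqrt\eta$ gives

$$\langle j_n,x_n-v_\eta\rangle\ge-C\sqrt\eta\,|H_n|\ge-C.\tag{13}$$

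Given $i$ and $v$, define

$$\zeta_n=\eta^{-1}(u_n-D_\eta v_\eta)^{\le i},\qquad d_n=\tfrac12|\zeta_n|^2-\tfrac12|\zeta_{n-1}|^2-\langle e_n,\zeta_{n-1}\rangle.\tag{14}$$

Square the identity $\zeta_n+k_n^{\le i}=\zeta_{n-1}+H_n^{\le i}$. Since $|h(u_{n-1})-h_\star|\,|\zeta_{n-1}|\le C$, we obtain

$$d_n\le\langle g_\eta^{\le i},x_{n-1}\rangle-\langle j_n^{\le i},x_n-v_\eta\rangle+C(1+|H_n|^2).\tag{15}$$

Combining this with (13) and $\langle g_\eta,x_{n-1}\rangle\le0$ gives

$$d_n\le\langle j_n^{>i},x_n^{>i}-v_\eta^{>i}\rangle+C\big(1+|H_n|^2+|x_{n-1}^{>i}|\big).\tag{16}$$

We use the following stopping argument twice. Suppose that, uniformly for $n\le N$,

$$|\zeta_n|^2\le O_P(N)+2\sum_{l\le n}\langle e_l,\zeta_{l-1}\rangle.$$

Stopped when $|\zeta|$ first exceeds $K\sqrt N$, the martingale has $L^2$ norm at most $CKN$. This is negligible against $K^2N$ for large $K$. Hence $\max_{n\le N}|\zeta_n|^2$ and the martingale are both $O_P(N)$.

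Write $t_n=|x_{n-1}|+|j_n|$.

**Lemma 10.** *Let $v\in\operatorname{int}\mathsf C$ and $N=O(1/\eta)$. If $|u_0-D_\eta v_\eta|=O_P(\eta\sqrt N)$, then*

$$\max_{n\le N}|u_n-D_\eta v_\eta|=O_P(\eta\sqrt N),\qquad\sum_{n\le N}t_n=O_P(N).$$

*Proof.* Apply (13) at the $2d$ points of $\mathsf C$ obtained by moving $v$ slightly along each coordinate axis. This gives $\langle j_n,x_n-v_\eta\rangle\ge c|j_n|-C$. By (4), $\langle g_\eta,x_{n-1}\rangle\le C-c|x_{n-1}|$. So (15) with $i=p$ yields

$$d_n+ct_n\le C(1+|H_n|^2).$$

Sum over $n$ and apply the stopping argument. ∎

Call a chain with initial law $\lambda_\eta$ *$N$-steady* if

$$\max_{n\le N}\|\lambda_\eta Q_\eta^n-\lambda_\eta\|_{\mathrm{TV}}\to0,\qquad N^{-1}\sum_{n\le N}t_n=O_P(1).\tag{17}$$

Both properties extend to fixed multiples of $N$. If $\sigma$ is independent and uniform on $\{0,\dots,N-1\}$, then for any chain and any $m\le N$,

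$$\mathbb E\Big[m^{-1}\sum_{n\le m}t_{\sigma+n}\,\Big|\,\text{chain}\Big]\le N^{-1}\sum_{n\le2N}t_n.\tag{18}$$

Shifting an $N$-steady chain by $\sigma$ changes its law by $o(1)$ in total variation. Therefore

$$m^{-1}\sum_{n\le m}t_n=O_P(1)\quad\text{uniformly in }m\le N.\tag{19}$$

In particular $x_0=O_P(1)$, and the chain is $m$-steady for every $m\le N$.

**Lemma 11.** *Let $1\le i\le p$, let the chain be $N_i$-steady, and set $w_n=u_n^{\le i}/s_i$. Then $t\mapsto w_{\lfloor t/\epsilon_i^2\rfloor}$ is C-tight. For every $T$, uniformly in $n\le TN_i$,*

$$x_n^{>i}-x_0^{>i}=o_P(1),\qquad\operatorname{dist}\big(w_n+x_0^{>i},\overline{\mathsf O}_i\big)=o_P(1).$$

*In particular, $u_n^{<i}/s_i=w_n-x_n^i=o_P(1)$ uniformly.*

*Proof.* The claim on $x^{>i}$ follows from (12) and (17), because $\epsilon_l\ll\epsilon_i$ for $l>i$.

For $v\in\mathsf C$, we have $\epsilon_i\zeta_n=w_n-\hat v_\eta$, where $\hat v_\eta\to v^i$. Summing (16) gives, for $m\le n\le TN_i$,

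$$|w_n-\hat v_\eta|^2\le|w_m-\hat v_\eta|^2+2\Lambda\max_{l\le TN_i}|x_l^{>i}-v_\eta^{>i}|+\Xi^v_n-\Xi^v_m.\tag{20}$$

Here $\Lambda=\epsilon_i^2\sum_{l\le TN_i}|j_l|=O_P(1)$, and

$$\Xi_n^v=\sum_{l\le n}\Big[2\epsilon_i\langle e_l,w_{l-1}-\hat v_\eta\rangle+C\epsilon_i^2\big(1+|H_l|^2+|x_{l-1}^{>i}|\big)\Big].$$

Taking $v=0$ and $m=0$, the stopping argument gives $\max_n|w_n|=O_P(1)$. After localization, the bracket and the compensator of $\Xi^v$ grow by $O(\epsilon_i^2)$ per step, and its largest jump is $o_P(1)$. By Aldous' criterion, each $\Xi^v$ is C-tight in the time variable $t=n\epsilon_i^2$.

Each choice below discards an event of arbitrarily small asymptotic probability.

1. Choose $K$ bounding $\Lambda$, $|x_0|$ and $\max_n|w_n|$.
2. Given $\gamma>0$, choose a finite $\mathcal V\subset\mathsf C$ whose projection on $F_i$ comes within $\gamma$ of every point of $\overline{\mathsf O}_i$ of norm at most $2K+1$.
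3. Choose $\delta<1$ so that each $\Xi^v$, $v\in\mathcal V$, oscillates by at most $\gamma$ on time intervals of length $2\delta$.
4. Using (17), choose $M$ so that every time interval of length $\delta$ contains an index $m$ with $|x_m|\le M$.

At such an index, $\operatorname{dist}(x_m,\mathsf C)=o(1)$ and $w_m-x_m^i=o(1)$. So some $v\in\mathcal V$ satisfies $|w_m+x_0^{>i}-v^{\ge i}|\le2\gamma$. By (20), during the next $2\delta$ units of time,

$$|w_n-\hat v_\eta|^2\le9\gamma^2+6K\gamma+\gamma.$$

Every interval $[t,t+\delta]\subset[1,T]$ is covered in this way, by taking $m\epsilon_i^2\in[t-\delta,t]$. Since $\gamma$ is arbitrary, this proves C-tightness and the distance claim on $[1,T]$. By (17), the time origin can be shifted by $1$. ∎

### B.4 Proof of Proposition 4 and Theorem 5

The next lemma is used once $\mathcal M_i$ has been constructed.

**Lemma 12.** *Let $(Z,W,J)$ be a level-$i$ solution at a possibly random point $y$, and let $(a,b)\in\mathcal B_{i+1}$. Then almost surely, along integers $B$,*

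$$\liminf_{B\to\infty}\big\langle y-a,\ B^{-1}J^{>i}(0,B]-b\big\rangle\ge0.$$

*Consequently $\mathcal B_{i+1}$ is monotone.*

*Proof.* Realize the stationary solution $(Z',W,J')$ that defines $(a,b)$ with the same $W$, conditionally independent of $(y,Z,J)$ given $W$. Monotonicity of $\mathcal M_i$ gives

$$0\le\tfrac12|Z_B-Z_B'|^2\le\tfrac12|Z_0-Z_0'|^2+\big\langle y-a,(J-J')^{>i}(0,B]\big\rangle.\tag{21}$$

For $i\ge1$, this follows from Lemma 13(b) and the chain rule. For $i=0$, use $\frac12|z_n|^2-\frac12|z_{n-1}|^2\le\langle z_n,z_n-z_{n-1}\rangle$ with $z=Z-Z'$.

By Birkhoff's theorem, $B^{-1}J'^{>i}(0,B]$ converges to a shift-invariant variable $\beta$ with mean $b$. Any shift-invariant variable is independent of $W$. Indeed, for bounded $\phi,\psi$, one may replace $\psi(W)$ in $\mathbb E[\phi(\beta)\psi(W)]$ by its average over shifts, which tends to $\mathbb E\psi(W)$.

Hence $\beta$ is independent of $(y,Z,J)$. Divide (21) by $B$, take the lower limit, and integrate over $\beta$. This proves the first claim. Monotonicity follows by applying it to a stationary solution from (6) and taking expectations. ∎

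For an $N_i$-steady chain, define

$$Z^\eta_t=x^i_{\lfloor t/\epsilon_i^2\rfloor},\qquad W^\eta_t=\epsilon_i\sum_{n\le t/\epsilon_i^2}e_n^i,\qquad J^\eta=\epsilon_i^2\sum_{n\ge1}(j_n-g)^{\ge i}\delta_{n\epsilon_i^2}.$$

We use the vague topology for the positive and negative parts of the coordinates of $J^\eta$. By (17) and Lemma 11, the quadruple $(x_0^{>i},Z^\eta,W^\eta,J^\eta)$ is tight. For $i\ge1$, (19) shows that no mass of $|J^\eta|$ accumulates at a fixed time. We prove the following by induction on $i$, constructing the operators along the way.

$(\mathcal P_i)$ *For every $N_i$-steady chain, every limit point $(y,Z,W,J)$ is a stationary level-$i$ solution at $y$. For $i=p$, this means a stationary solution of (7) with $W$ independent of $Z_0$.*

Stationarity follows from (17). The law of $W$, and its independence of $Z_0$, follow from MD1 and, for $i\ge1$, from the martingale functional central limit theorem. Its Lindeberg condition is (8). The equation for $Z$ follows from (12) and Lemma 11. For $i\geq 1$, that lemma also gives $Z_t+y\in\overline{\mathsf O}_i$.

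Only the inclusion for $J$ remains. For $i=0$, it follows from $\mathsf S_\eta\to\mathsf C$ and (13). Now assume $(\mathcal P_i)$, with $i<p$.

**Step 1: ergodic averages.** Suppose the chain is $N$-steady with $N\gg N_i$, and consider a level-$i$ limit. By (19), the variables

$$B^{-1}\Big(\int_0^B|Z_t|\,dt+|J|(0,B]\Big),\qquad B\in\mathbb N,\tag{22}$$

are tight. By Birkhoff's theorem for non-negative sequences, they converge almost surely, and the limit is finite.

By (5), $\sup_{[l,l+1)}|Z|$ is at most $\int_l^{l+1}|Z_t|dt+|J|(l,l+1]$ plus the oscillation of $W$ on $[l,l+1]$. So the averages of these suprema also have a finite limit, and $\sup_{[0,B)}|Z|=o(B)$. Therefore

$$B^{-2}\int_0^B|Z_t|^2dt\to0\quad\text{almost surely}.\tag{23}$$

**Step 2: construction of $\mathcal M_{i+1}$.** Let $y\in\mathsf O_{i+1}$, and choose $v\in\operatorname{int}\mathsf C$ with $v^{>i}=y$. Take $N_i\ll N\ll N'\ll N_{i+1}$. Start the chain at $D_\eta v_\eta$, and shift it by an independent uniform time in $\{0,\dots,N'-1\}$.

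By Lemma 10 with horizon $2N'$, and by (18), the shifted chain is $N$-steady. Its initial state satisfies $x_0^{>i}\to y$, since $\eta\sqrt{N'}\ll s_{i+1}$. Thus $(\mathcal P_i)$ provides a stationary level-$i$ solution at $y$.

Condition on the event that the limit of (22) is at most $M$, with $M$ large enough for this event to have positive probability. The event is shift-invariant, hence independent of $W$. We obtain a stationary solution with $\mathbb E|J|(0,1]\le M$.

So $\mathcal B_{i+1}$ has domain $\mathsf O_{i+1}$. Lemmas 12 and 13(a) now prove Proposition 4 at this level.

**Step 3: one block.** Let the chain be $N$-steady, with $N=N_{i+1}$. Pass to a subsequence along which the quadruples at levels $i$ and $i+1$ both converge. Denote the level-$i$ limit by $(y,Z,W,J)$.

Fix $(a,b)\in\mathcal B_{i+1}$ and $v\in\mathsf C$ with $v^{>i}=a$. Take $\zeta_n,d_n$ from (14), and put

$$q_n=\big\langle x_n^{>i}-v_\eta^{>i},\ j_n^{>i}-g^{>i}-b\big\rangle.$$

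With $m=BN_i$, we claim that for every $\delta>0$,

$$\lim_{B\to\infty}\limsup_{\eta\to0}\ \mathbb P\Big(m^{-1}\sum_{n\le m}(q_n-d_n)<-\delta\Big)=0.\tag{24}$$

There are three contributions.

- The average $m^{-1}\sum_{n\le m}q_n$ converges in law to $\langle y-a,B^{-1}J^{>i}(0,B]-b\rangle$. Lemma 12 bounds this from below as $B\to\infty$.
- For $n\in\{0,m\}$, we have $m^{-1}|\zeta_n|^2\le B^{-1}|x_n-v_\eta|^2$. Here $x_0$ is tight, and $x_m$ has asymptotically the same law.
- The martingale $m^{-1}\sum_{n\le m}\langle e_n,\zeta_{n-1}\rangle$ has bracket at most $Cm^{-2}\sum_{n<m}|\zeta_n|^2$. This converges in law to $CB^{-2}\int_0^B|Z_t-v^i|^2dt$, which tends to $0$ by (23).

Together with Lenglart's inequality, these prove (24).

**Step 4: summing the blocks.** By (16),

$$q_n-d_n\ge-\Gamma_n,\qquad\Gamma_n=C\big(1+|H_n|^2+|x_{n-1}^{>i}|+|x_n^{>i}|\big).$$

This bound involves neither $j_n$ nor the faster coordinates $x_n^{\le i}$, so it controls the blocks on which averaging fails.

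Fix $s<t$, and cut the indices $sN<n\le tN$ into blocks of length $m$. Let $\mathcal I$ be the union of the incomplete blocks and of those on which the average of $q_n-d_n$ is below $-\delta$. For any $M$,

$$\frac1N\sum_{sN<n\le tN}(q_n-d_n)\ge-t\delta-\frac{M|\mathcal I|}N-\frac1N\sum_{n\le tN}\Gamma_n\mathbf 1_{\Gamma_n>M}.$$

By (17) and (24), $\mathbb E|\mathcal I|/N\to0$ as $\eta\to0$ and then $B\to\infty$. Lemma 11 at level $i+1$ gives $\max_{n\le tN}|x_n^{>i}|=O_P(1)$. Together with (8), this makes the last sum vanish in probability as $\eta\to0$ and then $M\to\infty$. Since $\delta$ is arbitrary, the negative part of the left side is $o_P(1)$.

Lemma 11 at level $i+1$ also gives

$$\max_{n\le tN}N^{-1}|\zeta_n|^2\le\max_{n\le tN}|(u_n-D_\eta v_\eta)^{\le i}|^2/s_{i+1}^2=o_P(1).$$

So the telescoping term in $N^{-1}\sum d_n$, and the bracket of its martingale part, are both $o_P(1)$. Hence

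$$N^{-1}\sum_{sN<n\le tN}q_n\ge-o_P(1).$$

For the level-$(i+1)$ limit $(\hat y,\hat Z,\hat W,\hat J)$, this says

$$\int_{(s,t]}\big\langle\hat Z_r+\hat y-a,\ \hat J(dr)-b\,dr\big\rangle\ge0\quad\text{almost surely}.$$

Let $s,t$ range over the rationals, and $(a,b)$ over a countable dense subset of $\mathcal B_{i+1}$. Lemma 13(b) gives $(\mathcal P_{i+1})$. This completes the induction and the proof of Proposition 4.

*Proof of Theorem 5.* (a) By (3) and Lemma 10, the chain started from $\mu^\eta$ is $N_p$-steady. By Lemma 11, $u_0/\sqrt\eta-x_0^p=o_P(1)$. So by $(\mathcal P_p)$, every limit point of $\bar\nu^\eta$ is the initial law of a stationary solution of (7), with $W$ independent of $Z_0$. By pathwise uniqueness, this law is invariant.

(b) By (a) and Proposition 3(b), only uniqueness remains to be shown. If $\mathbf A+\mathbf A^\top$ is negative definite, two solutions with the same noise approach each other exponentially fast, by Lemma 13(b). Uniqueness follows.

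For invertible $\Sigma$, we use asymptotic coupling (Hairer et al., 2011). If uniqueness fails, there are two distinct ergodic laws $\nu,\nu'$. Choose a bounded Lipschitz $\phi$ with $\nu(\phi)\ne\nu'(\phi)$. Choose starting points $z,z'$ from which the time averages of $\phi$ converge almost surely to these two values.

Let $Z$ solve (7) from $z$. Let $Z'$ solve it from $z'$, with the same $W$ and the additional drift $(\|\mathbf A\|+1)(Z-Z')$. By Lemma 13(b), $|Z_t-Z_t'|\le\mathrm e^{-t}|z-z'|$. The additional drift therefore has a deterministic bound in $L^2(0,\infty)$. By Girsanov's theorem, the law of $Z'$ is equivalent to that of the solution of (7) from $z'$. The time averages of $\phi(Z')$ thus converge both to $\nu'(\phi)$ and to $\nu(\phi)$, a contradiction. ∎

### B.5 Proof of Corollary 6

For a solution appearing in (6), $Z_B/B\to0$ in probability by stationarity. So (5) and Birkhoff's theorem give

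$$\mathbb E\,J^i(0,1]=0.\tag{25}$$

(b) In the blow-up from Proposition 3(b), $E_0=\{0\}$, $g=0$, and $\mathsf C$ is the tangent cone. Thus $\mathcal B_1=0$ on $\operatorname{int}\mathsf C$, and $\mathcal M_1=N_{\mathsf C}$.

(a) Here $h_\star=0$ and $\mathsf C=\mathbb R^d$. So (7) is an Ornstein–Uhlenbeck equation, whose unique invariant law is $\mathrm N(0,\mathbf V)$. Apply Proposition 1 and Theorem 5(a).

(c) Let $I=\{l:\lambda_l>0\}$, $E_0=\operatorname{span}\{a_l:l\in I\}$ and $B_l=\operatorname{Hess}c_l(\theta^\star)$. Star-shapedness gives $\langle a_l,u\rangle\le0$ on $\tilde{\mathsf S}$. Hence $|u^0|\le-C\langle h_\star,u\rangle$, which yields (4) with $g_\eta=h_\star$.

Locally uniformly in $(z,y)\in E_0\times E_1$,

$$\frac{c_l(\eta z+\sqrt\eta y)}{\eta}\to\langle a_l,z\rangle+\tfrac12\langle B_ly,y\rangle\quad(l\in I),\qquad\frac{c_l(\eta z+\sqrt\eta y)}{\sqrt\eta}\to\langle a_l,y\rangle\quad(l\notin I).$$

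By linear independence, the set where all these limits are negative is dense in the set where they are all non-positive. The latter is therefore $\mathsf C$, and $\mathsf O_1=\operatorname{int}\mathsf K$.

For $y\in\mathsf O_1$, the normals to $\mathsf C$ have the form $\sum_{l\in I}m_l(a_l+P_1B_ly)$. By (25), $\mathbb Em_l=\lambda_l$. So $\mathcal B_1(y)=P_1\sum_l\lambda_lB_ly$, and adding $N_{\mathsf K}$ gives its maximal extension. ∎

## C Proofs of Section 3

Theorem 8(a) verifies the assumptions of Theorem 5. In each case, $U_\eta=\mathrm{Id}$ and $g=h_\star$, and (4) is immediate.

(a) The scales $(\eta,\eta^{3/4},\eta^{1/2})$ leave $\mathsf S$ invariant, so $\mathsf C=\mathsf S$. For $t>0$, the normals are $m\,(-1,\ b/t,\ -b^2/(2t^2))$, and (25) gives $\mathbb Em=1$. Thus

$$\mathcal M_1(b,t)=\big(b/t,\ -b^2/(2t^2)\big).$$

The level-1 process is an Ornstein–Uhlenbeck process with stationary variance $\sigma_2^2t/2$. Hence $\mathcal M_2(t)=-\sigma_2^2/(4t)$ on $(0,\infty)$. For the solution of (7), Itô's formula gives

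$$d(Z^2)=(\sigma_2^2/2+\sigma_3^2-2Z^2)\,ds+2Z\,dW.$$

So $Z^2$ is a Cox–Ingersoll–Ross process. Its invariant law is Gamma, with shape $1/2+\sigma_2^2/(4\sigma_3^2)$ and scale $\sigma_3^2$. This gives the stated density for $Z$.

(b) The scales $(\eta,\eta,\sqrt\eta)$ give $\mathsf C=\mathsf S$. The normals are $(-m_1-m_3,\ -m_2-m_3,\ 2m_3y)$, where $m_1,m_2,m_3\ge0$ are the multipliers of the three constraints. One step of the level-0 walk reads

$$z_l'=z_l+e_l-1+m_l+m_3,\qquad l=1,2.$$

If $z_l'>y^2$, then $m_l=m_3=0$. So $z_l'\le\max(y^2,z_l+e_l-1)$. The increments $e_l-1$ are non-positive with mean $-1$, so stationarity forces $0\le z_l\le y^2$. Consequently $|m_l+m_3-(1-e_l)|\le y^2$.

For $y\ne0$, we have $m_1m_2=0$, so $m_3=\min_l(m_l+m_3)$. Therefore

$$\mathcal M_1(y)=2y\big(1-\mathbb E\max(e_1,e_2)\big)+O(|y|^3).$$

The one-dimensional diffusion (7) has invariant density proportional to $\exp\{-\sigma_3^{-2}(y^2+2\int_0^y\mathcal M_1)\}$. The claim follows.

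(c) For $c\in[1,3]$, choose $\eta\to0$ with $\varphi''(\sqrt\eta)=c$. Then $\varphi''(\sqrt\eta y)\to c$ for each $y\ne0$, so $\varphi(\sqrt\eta y)/\eta\to cy^2/2$ locally uniformly. The scales $(\eta,\sqrt\eta)$ give $\mathsf C=\{z\ge cy^2/2\}$. By (25), $\mathcal M_1(y)=cy$. So (7) is $dZ=-(1+c)Z\,dt+dW$. ∎

## D Proofs of Section 4

By Hessian comparison,

$$\mathrm{Id}\preceq\operatorname{Hess}\tfrac12\rho^2(\cdot,x)\preceq(1+\kappa\rho(\cdot,x))\,\mathrm{Id}.$$

Dominated convergence shows that $f_\pi$ is $C^2$ with Hessian at least $\mathrm{Id}$, and that both schemes satisfy MD1. Their mean fields are $-\operatorname{grad}f_\pi$ and $-\alpha\operatorname{grad}f_\pi$, where $\alpha$ is continuous and positive. In the second case, $\operatorname{grad}f_\pi(\theta^\star)=0$. So H1 holds with the stated matrices.

(a) We use three standard properties of Hadamard spaces (Sturm, 2003). The projection is 1-Lipschitz. The map $\theta\mapsto\theta'=\operatorname{Exp}_\theta(\eta\operatorname{Exp}_\theta^{-1}x)$ is $(1-\eta)$-Lipschitz. Finally,

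$$\rho^2(\theta',\theta^\star)\le(1-\eta)\rho^2(\theta,\theta^\star)+\eta\rho^2(x,\theta^\star)-\eta(1-\eta)\rho^2(\theta,x).$$

By the first two, there is a unique stationary distribution, and it has a second moment. Since $f_\pi\ge f_\pi(\theta^\star)$ on $\mathsf S$, the third gives

$$Q_\eta\rho^2(\cdot,\theta^\star)\le(1-\eta)\rho^2(\cdot,\theta^\star)+2\eta^2f_\pi(\theta^\star).$$

Hence $\int\rho^2(\cdot,\theta^\star)\,d\mu^\eta\le2\eta f_\pi(\theta^\star)$, which implies (3).

(b) Write $\varrho=\rho(\cdot,\theta^\star)$ and $V_1=(1+\varrho^2)^{1/2}-1$. The proof of Theorem 13 of Durmus et al. (2021) establishes

$$Q_\eta V_1\le V_1-c\eta\,\frac{\varrho^2}{1+\varrho^2}+C\eta^2.$$

For small $\eta$, this drift is bounded above by a negative constant outside a compact set. A Feller chain with this property has a stationary distribution (Meyn and Tweedie, 2009, Theorem 12.3.4).

Summing the inequality shows that, from any starting point, the Cesàro means of $Q_\eta^n[\varrho^2/(1+\varrho^2)]$ have upper limit at most $C\eta$. These means are bounded by $1$, so Fatou's lemma gives $\int\varrho^2/(1+\varrho^2)\,d\mu^\eta\le C\eta$ for every stationary $\mu^\eta$. Corollary 6(a) applies. ∎

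## E Background on monotone operators

We use two published results.

- A monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain (Brézis, 1973, Chapter II).
- Let $\mathcal M$ be maximal monotone on $\mathbb R^m$, with a domain of non-empty interior. Let $b$ be Lipschitz, and let $W$ be a Brownian motion with any covariance. Then $dZ=b(Z)dt+dW-J(dt)$, $J\in\mathcal M(Z)dt$, has a unique strong solution from every point of the closure of the domain (Cépa, 1998).

The second result applies to (7), and to the coupled system in Section B.4 with the operator $\mathcal M_p\times\mathcal M_p$. Uniqueness holds path by path, by Gronwall's lemma and part (b) below. The following facts are standard, and we include their proof.

**Lemma 13.** *Let $\mathcal B$ be monotone, with a non-empty open convex domain $\mathsf O$. Set*

$$\mathcal M=\{(y,\beta):y\in\overline{\mathsf O},\ \langle y-a,\beta-b\rangle\ge0\text{ for all }(a,b)\in\mathcal B\}.$$

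*(a) $\mathcal M$ is the unique maximal monotone extension of $\mathcal B$ with domain in $\overline{\mathsf O}$.*

*(b) For a continuous path $\xi$ in $\overline{\mathsf O}$, it suffices to test $J\in\mathcal M(\xi)dt$ on a countable dense subset of $\mathcal B$. Any two pairs satisfying this inclusion obey $\langle\xi_t-\xi'_t,(J-J')(dt)\rangle\ge0$.*

*Proof.* (a) Let $(y,\beta),(y',\beta')\in\mathcal M$ and $(a,b)\in\mathcal B$. Put $z=(y+y')/2$. For $t\in(0,1)$, the point $a_t=z+t(a-z)$ lies in $\mathsf O$; choose $b_t\in\mathcal B(a_t)$. Then

$$\langle y-a_t,\beta\rangle+\langle y'-a_t,\beta'\rangle\ge2t\langle z-a,b_t\rangle\ge2t\langle z-a,b\rangle.$$

Letting $t\to0$ shows that $\mathcal M$ is monotone. It contains every monotone extension of $\mathcal B$ with domain in $\overline{\mathsf O}$, and one of these is maximal.

(b) Write the Lebesgue decomposition $J=\beta_t\,dt+n_t\,\varsigma(dt)$, with $\varsigma$ non-negative and singular. The test inequalities hold separately for the two parts. By density, $\beta_t\in\mathcal M(\xi_t)$ for almost every $t$, and $n_t\in N_{\overline{\mathsf O}}(\xi_t)$ for $\varsigma$-almost every $t$. Both claims follow. ∎
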